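# Oblivious Algorithms for the Priority Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Priority Steiner Tree (PST) problem asks for a cheapest way to connect terminals $T$ to a source in an undirected, edge-weighted graph on $n$ vertices. Each terminal has one of $k$ priorities and may only use edges bought at that rate or higher. Darabi Sahneh, Kobourov and Spence gave a logarithmic approximation in which the terminals compute their paths independently, provided that each knows the other terminals. We ask what is possible when a terminal knows nothing about the others, and the cost is the weight of the union of the chosen paths. We first give a deterministic polynomial-time algorithm that fixes one path for each vertex and priority, and is an $O(\log^2 n\log(|T|+1))$-approximation for all terminal sets at once, for any $k$. We then prove a lower bound of $\Omega(\log n\cdot\min\{k,\log^2 n/\log\log n\})$, which also holds for randomly chosen paths. The best worst-case ratio for unrestricted $k$ is therefore $\log^3 n$, up to a factor $O(\log\log n)$. For $k\le\log^2 n/\log\log n$, the best randomized ratio is $\Theta(k\log n)$.

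**Keywords:** priority Steiner tree · oblivious network design · approximation algorithms

## 1 Introduction

We study multicast networks whose receivers need different qualities of service and whose routes are fixed before the receivers are known. A *network* is a connected undirected graph $G=(V,E)$ with a source $s$ and a nonnegative integer weight $w(e,p)$ for each edge $e$ and rate $p\in\{1,\dots,k\}$. Weights are nondecreasing in $p$ and otherwise arbitrary. We set $w(e,0)=0$.

**Definition 1 (Priority Steiner tree).** An *instance* consists of terminals $T\subseteq V\setminus\{s\}$ and priorities $P:T\to\{1,\dots,k\}$. A *PST* is a tree containing $T\cup\{s\}$, with edge rates $R$, such that $R(e)\ge P(t)$ whenever $e$ lies between $t\in T$ and $s$. Its weight is $\sum_e w(e,R(e))$.

Darabi Sahneh, Kobourov and Spence [10] obtain a $(\lceil\log_2|T|\rceil+1)$-approximation by joining each terminal to its nearest terminal of higher priority, or to the source if that is closer. In their algorithm, a terminal does not need to know the other terminals' paths. It does need to know their locations and priorities. We ask whether this knowledge can also be dropped.

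**Definition 2 (Route table).** A *request* is a pair $(v,p)$ of a vertex and a priority. A *route table* $Q$ assigns a $v$–$s$ path $Q(v,p)$ to every request. On an instance $(T,P)$, it gives each edge the rate $R(e)=\max\{P(t): t\in T,\ e\in Q(t,P(t))\}$, with unused edges at rate $0$. Its cost is $w_Q(T,P)=\sum_e w(e,R(e))$.

The table pays for the whole union of its paths, as in [4]. A maximum-rate spanning tree of this union is a PST of no greater weight.

**Problem 1 (Oblivious PST).** Given only the network, compute a table $Q$ such that $w_Q(T,P)\le\alpha\cdot\mathrm{OPT}$ on every instance, with the *ratio* $\alpha$ as small as possible.

A *randomized table* is a distribution over tables. Its ratio is defined by the expected cost on each fixed instance.

*Notation.* We write $n=|V|$ and $[r]=\{1,\dots,r\}$, and take logarithms in base 2. The minimum weight of a PST is $\mathrm{OPT}$. The distance under weights $w(\cdot,p)$ is $d_p$, so $d_1\le\dots\le d_k$.

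### 1.1 Related work

Charikar et al. [8] gave the first $O(\log|T|)$-approximation for PST. Chuzhoy et al. [9] proved $\Omega(\log\log n)$ hardness, unless NP has slightly superpolynomial algorithms. Gholami and Hajiaghayi [13] recently showed that the natural LP has integrality gap $\Theta(\log|T|)$. For online PST, Angelopoulos [3] proved a deterministic lower bound of $\Omega(\min\{k\log(|T|/k),|T|\})$ on graphs of unrestricted size. Online algorithms for directed Steiner tree [7] also apply. They have polylogarithmic ratios, but take quasi-polynomial time and choose paths adaptively.

For $k=1$, Problem 1 is the path version of the universal Steiner tree problem of Jia et al. [15]; see [6] for the spanning tree version. Tree embeddings [12] give randomized ratio $O(\log n)$, which Bhalgat et al. [4] showed to be tight even for $O(\log n)$ terminals. Gupta et al. [14] obtain deterministic ratio $O(\log^2 n)$.

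We know of no earlier study of Problem 1 for $k>1$. The terminals of priority $p$ can be connected to $s$ at rate $p$ for at most $\mathrm{OPT}$. A separate table for each priority therefore has ratio $O(k\log n)$ if randomized, and $O(k\log^2 n)$ if deterministic. Shortest paths have ratio $|T|$. All these bounds are polynomial in $n$ when $k$ and $|T|$ are large.

Our algorithm uses exponentially decaying weights, as in the clustering of Miller et al. [16], together with min-wise sampling [5]. The closest result on the technical side is [18]: when distances change monotonically, a vertex changes its center in that clustering only $O(\log n)$ times in expectation. We need a bound that covers whole neighborhoods, counts the connections between consecutive scales, and holds everywhere at once. For this we use expanding graphs [17], in the spirit of the fault-tolerant paths of Alon and Chung [2].

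Our lower bound builds on three known ideas. They are the girth argument of [4], the nesting of priorities along a path [9, 13], and the gradual disclosure of a hidden choice, as in online set cover [1]. The new point is to make the three losses multiply in a graph of polynomial size.

### 1.2 Our results

In Section 2 we remove the dependence on the number of priorities.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a network, computes a route table $Q$ such that on every instance*
$$w_Q(T,P)=O\big(\log^2 n\,\log(|T|+1)\big)\cdot\mathrm{OPT}.$$

Thus terminals can join, leave or change priority without any other terminal being rerouted. In particular, online PST on a known network has a deterministic polynomial-time algorithm with this competitive ratio. The constants in our proof are large, and we have not optimized them.

In Section 3 we show that the three logarithmic factors are needed, up to a factor $O(\log\log n)$.

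**Theorem 2.** *Let $n$ be sufficiently large.*

*(a) For every $k\ge1$, there is a network with at most $n$ vertices and at most $k$ priorities on which every randomized table has ratio*
$$\Omega\Big(\log n\cdot\min\Big\{k,\frac{\log^2 n}{\log\log n}\Big\}\Big).$$

*(b) If $\log^2 n\le n'\le n$, there is a network with at most $n$ vertices and at most $\log^2 n$ priorities on which every randomized table has ratio $\Omega(\log^2 n\log n'/\log\log n)$, even over instances with at most $n'$ terminals.*

Combining the two theorems with the $O(k\log n)$ bound above gives the following.

**Corollary 1.** *For unrestricted $k$, the best worst-case ratio for Oblivious PST is $O(\log^3 n)$ and $\Omega(\log^3 n/\log\log n)$, with or without randomization. For $k\le\log^2 n/\log\log n$, the best worst-case randomized ratio is $\Theta(k\log n)$.*

## 2 An $O(\log^2 n\log|T|)$-approximation for Oblivious PST

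A request travels to $s$ through a sequence of *centers* at growing distance scales. For $j\in\mathbb Z$ and $u\in V$, define the *ball*
$$B_j(u)=\{(v,p):d_p(u,v)\le2^j\}.$$
A ball contains requests of all priorities, each measured in its own metric. We will arrange that the requests of a ball use only $O(\log n)$ different center-to-center paths at scale $j$, each of weight $O(2^j\log n)$.

There are two difficulties. First, the centers that a request can reach change with its priority. We group requests into $O(\log n)$ *levels*, within which nearby requests have many possible centers in common. Second, a ball may use about $\log n$ centers at each of two consecutive scales, and joining all pairs would cost another logarithmic factor. We give each request a choice of centers and allow only a sparse set of transitions between them.

### 2.1 Algorithm description

Let $\lambda=\lceil\log n\rceil+2$, $N=2^\lambda\ge4n$, $\varepsilon=2^{-20}$ and $\beta=1+\varepsilon/4$. Let $M$ be the least power of two with $\beta^M\ge n(3/\varepsilon)^{2\lambda}$. Then $M=O(\log n)$.

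**Levels and cells.** For a request $x=(v,p)$ and a vertex $c$, put
$$f_j(x,c)=2^{-\lceil d_p(v,c)/2^j\rceil},\qquad Z_j(x)=\sum_{c\in V}f_j(x,c),\qquad \Phi_j(x)=\sum_{j'\in\mathbb Z}4^{-|j-j'|}\log Z_{j'}(x).$$
Fix an integer $\mathrm{lev}_j(x)$ within distance $1$ of $\Phi_j(x)$, called the *level* of $x$. Since $1\le Z_j(x)\le n$, we have $0\le\Phi_j(x)\le\frac53\log n$. Hence each scale has at most $2\lambda$ levels. A *cell* of scale $j$ is a nonempty set of the form
$$C_j(u,i)=\{x\in B_j(u):\mathrm{lev}_j(x)=i\}.$$
Every request lies in at least one cell of each scale.

**Tokens.** A *token* is an element of $V\times[N]$. The tokens of $x=(v,p)$ are
$$A_j(x)=\{(c,r)\in V\times[N]: r\le Nf_j(x,c)\}.$$
This set is nonempty, and
$$(c,r)\in A_j(x)\ \Longrightarrow\ d_p(v,c)\le\lambda2^j.\tag{1}$$
Let $A_j^+(x)$ be the union of the sets $A_j(x')$ over all $x'$ that share a cell of scale $j$ with $x$. For a cell $C$ of scale $j$, let
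$$I(C)=\bigcap_{x\in C}A_j(x),\qquad U(C)=\bigcup_{x\in C}A_j^+(x).$$

**Colors and centers.** For each scale $j$, level $i$ and *color* $a\in[M]$, we will choose a linear order on the tokens. Requests and cells of scale $j$ and level $i$ use this order for color $a$.

- Color $a$ is *safe* for $x$ at scale $j$ if the first token of $A_j^+(x)$ lies in $A_j(x)$. The vertex of that token is the *center* $c_j(x,a)$.
- Color $a$ is *good* for a cell $C$ if the first token of $U(C)$ lies in $I(C)$. It is then safe for every $x\in C$.

If $x$ and $x'$ share a cell of scale $j$ and $a$ is safe for both, then
$$c_j(x,a)=c_j(x',a).\tag{2}$$
Indeed, the token chosen by $x$ lies in $A_j^+(x')$ and vice versa, so neither token precedes the other.

The *threshold* of a set $S\subseteq[M]$ is the least power of two $\tau\ge1$ such that $|S\cap[m]|\ge4\varepsilon m$ for all powers of two $m$ with $\tau\le m\le M$. It is at most $2M$. Let $\tau(C)$ be the threshold of the good colors of $C$, and $\tau_j(x)$ that of the safe colors of $x$ at scale $j$. Then $\tau_j(x)\le\tau(C)$ for every cell $C$ of scale $j$ containing $x$.

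Lemma 3 provides orders such that
$$\sum_i\tau(C_j(u,i))\le M\qquad\text{for all }u\in V,\tag{3}$$
where the sum runs over the cells that make up $B_j(u)$. In particular, $\tau_j(x)\le M$ for every $x$.

**Transitions.** For each power of two $m\le M$, fix a set $D_m\subseteq[m]^2$ of at most $2m/\varepsilon^2$ pairs that meets $S\times S'$ whenever $S,S'\subseteq[m]$ both have size at least $\varepsilon m$. Such a set can be chosen greedily. There are at most $4^m$ such products, and by averaging some pair lies in an $\varepsilon^2$ fraction of those not yet met. After $2m/\varepsilon^2$ choices, at most $4^me^{-2m}<1$ remain.

**Links.** A *link* is a triple $(j,c,c')$ with $d_1(c,c')\le4\lambda2^j$. Its *rate* is the largest $q$ with $d_q(c,c')\le4\lambda2^j$. Its *path* is a fixed shortest $c$–$c'$ path at that rate. This choice lets requests of different priorities share one path.

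Let $j_0=-\lceil\log\lambda\rceil-1$. Let $j_1=\lceil\log(nw_{\max})\rceil+1$, where $w_{\max}$ is the maximum of $1$ and all weights.

> **Algorithm 1.** $Q=\mathrm{RouteTable}(G,w,s)$
>
> For each scale $j_0\le j\le j_1$, compute levels, cells and orders satisfying (3). Then, for each request $x=(v,p)$:
>
> 1. If $d_p(v,s)=0$, let $Q(x)$ be a shortest path at rate $p$ and go to the next request. Otherwise let $J=\lceil\log d_p(v,s)\rceil$, and write $\tau_j=\tau_j(x)$.
> 2. Form a sequence of *layers*, starting at $(j_0,\tau_{j_0})$. For $j=j_0,\dots,J-1$, let $\mu=\max\{\tau_j,\tau_{j+1}\}$. *Stage $j$* leads from the current layer $(j,\tau_j)$ along
> $$(j,\tau_j),(j,2\tau_j),\dots,(j,\mu),\ (j+1,\mu),(j+1,\mu/2),\dots,(j+1,\tau_{j+1}).$$
> 3. For each layer $(j,m)$ in the sequence, choose a color $a\in[m]$ that is safe for $x$ at scale $j$. The colors of consecutive layers $(j,m)$ and $(j',m')$ must satisfy $(a,a')\in D_{\max\{m,m'\}}$. The center of the layer is $c_j(x,a)$.
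> 4. Join consecutive centers $c,c'$ in stage $j$ by the link $(j,c,c')$. *Stage $J$* consists of the link $(J,c,s)$ from the last center $c$.
> 5. Follow a shortest path at rate $p$ from $v$ to the first center, and then the paths of the links. Erase loops to obtain $Q(x)$.

### 2.2 Analysis of Algorithm 1

We first record how $f_j$ and $\Phi_j$ vary. Inequalities between the functions $f_j(x,\cdot)$ are meant pointwise.

**Lemma 1.** *(a) If $q\le p$, then $f_j((v,q),\cdot)\ge f_j((v,p),\cdot)$.*

*(b) If $d_p(u,v)\le r2^j$ for a positive integer $r$, then $f_j((u,p),\cdot)\le2^rf_j((v,p),\cdot)$ and $|\Phi_j(u,p)-\Phi_j(v,p)|\le7r/3$.*

*(c) Let $q\le p$ and $\Delta_j=\Phi_j(u,q)-\Phi_j(u,p)$. Then $0\le\log\frac{Z_j(u,q)}{Z_j(u,p)}\le\Delta_j$ and $\Delta_{j\pm1}\le4\Delta_j$.*

*Proof.* Part (a) follows from $d_q\le d_p$.

For (b), replacing $u$ by $v$ changes the exponent in $f_{j'}$ by at most $r2^{j-j'}$ if $j'\le j$, and by at most $r$ if $j'>j$. The same bounds hold for the change in $\log Z_{j'}$. So $\Phi_j$ changes by at most $r\sum_{i\ge0}2^{-i}+r\sum_{i\ge1}4^{-i}=7r/3$.

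For (c), $\Delta_j$ is a weighted sum of the terms $\log(Z_{j'}(u,q)/Z_{j'}(u,p))$, which are nonnegative by (a). The term $j'=j$ has weight $1$. Changing $j$ by one multiplies each weight by at most $4$. ∎

**Lemma 2.** *Every cell $C$ satisfies $|I(C)|\ge8\varepsilon|U(C)|$.*

*Proof.* Let $C=C_j(u,i)$, and let $p^+$ be the largest priority of a request in $C$. By Lemma 1(b), $|\Phi_j(u,p^+)-i|\le10/3$. Let $p^-$ be the smallest priority with $\Phi_j(u,p^-)\le i+8$. Then $p^-\le p^+$, and Lemma 1(c) gives
$$Z_j(u,p^-)\le2^{12}Z_j(u,p^+).$$

Every $x=(v,p)\in C$ satisfies $f_j(x,\cdot)\ge\frac12f_j((u,p),\cdot)\ge\frac12f_j((u,p^+),\cdot)$. Rounding loses less than one token per vertex, so
$$|I(C)|\ge\tfrac N2Z_j(u,p^+)-n\ge\tfrac N4Z_j(u,p^+).$$

Now suppose that $x'=(v',p')$ shares a cell $C_j(u',i)$ with $x=(v,p)\in C$. Let $q=\min\{p,p'\}$. Going through $v$ and $u'$ shows that $d_q(u,v')\le3\cdot2^j$. One of $x,x'$ has priority $q$. That request has level $i$, and its vertex is within $d_q$-distance $3\cdot2^j$ of $u$. By Lemma 1(b), $\Phi_j(u,q)\le i+8$, so $q\ge p^-$. Therefore
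$$f_j(x',\cdot)\le f_j((v',q),\cdot)\le8f_j((u,q),\cdot)\le8f_j((u,p^-),\cdot).$$
The last bound does not depend on $x$ or $x'$. Hence $|U(C)|\le8NZ_j(u,p^-)\le2^{17}|I(C)|$. ∎

**Lemma 3.** *For each scale $j$, there are orders satisfying (3).*

*Proof.* Choose all orders independently and uniformly. By Lemma 2, each color is good for a given cell $C$ with probability at least $8\varepsilon$, independently of the other colors. If $\tau(C)=2m$ with $m\ge1$, then fewer than $4\varepsilon m$ of the first $m$ colors are good. By the Chernoff bound, this has probability at most $e^{-\varepsilon m}$. Thus
$$\mathbb E\,\beta^{\tau(C)}\le\beta+\sum_{m\ge1}e^{\varepsilon m/2}e^{-\varepsilon m}\le3/\varepsilon.$$

For fixed $u$, the cells $C_j(u,i)$ have different levels, so they use independent orders. There are at most $2\lambda$ of them. Hence
$$\Psi=\sum_{u\in V}\prod_i\beta^{\tau(C_j(u,i))}$$
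has expectation at most $n(3/\varepsilon)^{2\lambda}\le\beta^M$. Any outcome with $\Psi\le\beta^M$ satisfies (3). ∎

**Lemma 4.** *For a request $x=(v,p)$, the colors in step 3 exist. Each triple in step 4 is a link of rate at least $p$. The first center is at $d_p$-distance $0$ from $v$.*

*Proof.* Every layer $(j,m)$ has $\tau_j\le m\le M$, so it has at least $4\varepsilon m$ safe colors. Call a color of a layer *reachable* if it ends a valid choice of colors for the sequence up to that layer. We show by induction that each layer $(j,m)$ has at least $2\varepsilon m$ reachable colors. In the first layer, all safe colors are reachable.

Let $(j',m')$ follow $(j,m)$, and put $\bar m=\max\{m,m'\}\le2\min\{m,m'\}$. At least $\varepsilon\bar m$ colors of $(j,m)$ are reachable. By the choice of $D_{\bar m}$, fewer than $\varepsilon\bar m\le2\varepsilon m'$ colors lack a reachable predecessor. So at least $2\varepsilon m'$ safe colors of $(j',m')$ are reachable. In particular, the last layer has a reachable color.

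By (1), each center in stage $j$ is within $d_p$-distance $2\lambda2^j$ of $v$. The same is true of $s$ in stage $J$. So each triple $(j,c,c')$ has $d_p(c,c')\le4\lambda2^j$. Finally, the first center is within distance $\lambda2^{j_0}<1$ of $v$, and distances are integers. ∎

The next lemma is the reason that $\Phi_j$ averages over scales.

**Lemma 5.** *For all $u$ and $j$, the requests in $B_j(u)$ together use $O(\log n)$ distinct links in stage $j$.*

*Proof.* Group these requests by the pair $(i,i')$ of their levels at scales $j$ and $j+1$. Since $B_j(u)\subseteq B_{j+1}(u)$, a group lies in both $C=C_j(u,i)$ and $C'=C_{j+1}(u,i')$. By (2), a center used by the group in stage $j$ is determined by its scale and color.

A link between two centers is therefore determined by their scales, for which there are three possibilities, and by an element of some $D_m$ with $m\le\max\{\tau(C),\tau(C')\}$. A final link to $s$ is determined by a color in $[\tau(C)]$. Since $|D_m|=O(m)$ and $m$ ranges over powers of two, the group uses $O(\tau(C)+\tau(C'))$ links.

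It remains to show that each cell belongs to $O(1)$ groups. Suppose that $(v,p),(v',p')\in B_j(u)$ have the same level at one of the two scales. By Lemma 1(b), $|\Phi(u,p)-\Phi(u,p')|\le20/3$ at that scale. By Lemma 1(c), this difference is at most $80/3$ at the other scale. By Lemma 1(b) again, the levels of the two requests at the other scale differ by at most $100/3$.

So each $i$ occurs with at most 34 values of $i'$, and conversely. Summing over the groups and applying (3) at both scales gives $O(M)$ links. ∎

*Proof (Theorem 1, approximation ratio).* Fix an instance and an optimal PST $\mathcal T^*$. Consider an edge $e$ with $R(e)>0$, and a terminal $t$ with $P(t)=R(e)$ whose route contains $e$. By Lemma 4, either $w(e,R(e))=0$ or $e$ lies on a used link of rate at least $R(e)$. Hence $w_Q(T,P)$ is at most the total weight of the distinct links used, each taken at its own rate. A link in stage $j$ weighs at most $4\lambda2^j$.

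Suppose that some terminal $t$ has a stage $j$. Then $2^j<2d_{P(t)}(t,s)\le2\,\mathrm{OPT}$. Scan the terminals in nonincreasing order of priority, and keep a terminal unless its request lies in $B_j(u)$ for some $u$ kept earlier. Let $Y$ be the set of kept terminals. The balls $B_j(u)$ with $u\in Y$ cover all requests of the instance.

We claim that $|Y|2^j\le2\,\mathrm{OPT}$. We have just seen this when $|Y|=1$. Otherwise we use the traversal argument of [8, 10]. The path in $\mathcal T^*$ between two members of $Y$ has rate at least the smaller of their priorities, so it weighs more than $2^j$. A depth-first tour of $\mathcal T^*$ weighs $2\,\mathrm{OPT}$ and splits into $|Y|$ walks between distinct members of $Y$. This proves the claim.

By Lemma 5, the links of stage $j$ have total weight
$$O(\log^2 n)\,|Y|2^j=O(\log^2 n)\min\{|T|2^j,\mathrm{OPT}\}.$$
Over the stages with $2^j\le\mathrm{OPT}/|T|$, the minima sum to at most $2\,\mathrm{OPT}$. There are at most $\log|T|+2$ other stages. The ratio follows. ∎

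The following lemma completes the proof of Theorem 1.

**Lemma 6.** *Algorithm 1 can be implemented in deterministic polynomial time.*

*Proof.* The numbers of scales, requests, cells and tokens are polynomial in the input length. To find a level, approximate $\Phi_j(x)$ within $1/2$ by truncating its series, and round. The greedy construction of $D_m$ takes time $2^{O(m)}=n^{O(1)}$. Step 3 is a reachability computation.

For the orders, apply the method of conditional expectations to $\Psi$, extending the orders by one token at a time. Given the current prefixes, the probability that a color is good for $C$ is $0$ or $1$ if a token of $U(C)$ has been placed in the relevant order. Otherwise it is $|I(C)|/|U(C)|$. For fixed $u$, these events remain independent across levels and colors.

The distribution of $\tau(C)$ is computed by a dynamic program over the colors. It records the number of good colors so far and the last power of two at which the threshold condition failed. Thus the conditional expectation of $\Psi$ can be computed exactly in polynomial time. ∎

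## 3 A nearly matching lower bound

The network consists of many long paths from $s$, called *tracks*. Each instance is served by one hidden track, and each terminal has only partial information about which track that is. We show that the terminals make mistakes with constant probability, and that their mistakes fall on disjoint sets of edges.

### 3.1 Construction

Fix integers $m\ge2$ and $b,h\ge1$. By the theorem of Erdős and Sachs [11], there is a 3-regular graph $H$ with girth greater than $3m$ and $2^{O(m)}$ vertices. Let $\Omega$ be the set of non-backtracking walks $\omega=(\omega_0,\dots,\omega_m)$ in $H$. By the girth condition, all of them are paths. Put $F=2^b|\Omega|$, and fix a bijection $\nu:\Omega\times\{0,1\}^b\to\{0,\dots,F-1\}$.

**Tracks.** For each $z=(\omega,y,\xi)\in\Omega\times\{0,1\}^b\times\mathbb Z_{hF}$, create a path with $L=(3m)^h$ edges, each of weight $1$ at every rate. Its vertices have *positions* $0,\dots,L$. Position $0$ is $s$, and the tracks are otherwise disjoint. For each *tier* $\ell\in[h]$, the track has the *tag*
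$$g_\ell(z)=\xi+\ell\,\nu(\omega,y)\pmod{hF}.$$
Tags have two properties.

- **(T1)** If $z$ is uniformly random and $\ell$ is fixed, then $\omega$, $y$ and $g_\ell(z)$ are independent and uniform.
- **(T2)** Two distinct tracks have equal tags in at most one tier.

The first holds because $\xi$ is uniform. For the second, equal tags in tiers $\ell\ne\ell'$ give $(\ell-\ell')(\nu-\nu')\equiv0\pmod{hF}$. The left side has absolute value less than $hF$. So $\nu=\nu'$, and then $\xi=\xi'$.

**Windows.** A *window* of tier $\ell$ is an interval of positions between consecutive multiples of $(3m)^\ell$. On each track, it divides into $3m$ *segments* of length $(3m)^{\ell-1}$. The first $m$ segments form a *lead*, and so do the last $m$. The endpoints of the middle $m$ segments are the *stations* $0,\dots,m$. A station of tier $\ell$ is never interior to a window of a lower tier, because its position is a multiple of $(3m)^{\ell-1}$.

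Station $i$ on track $(\omega,y,\xi)$ has the *label* $\omega_i\in V(H)$. A middle segment has the labels of its two stations. A segment of a lead has the label of the station that the lead touches.

**Hubs.** Create a *hub* $(\ell,W,a,v,\eta,g)$ for each tier $\ell$, window $W$ of that tier, integer $0\le a<b$, vertex $v\in V(H)$, string $\eta\in\{0,1\}^a$ and tag $g\in\mathbb Z_{hF}$. Its priority is $(\ell-1)b+a+1$.

Join this hub to each station of $W$ that has label $v$ and lies on a track $z=(\omega,y,\xi)$ for which $g_\ell(z)=g$ and $y$ begins with $\eta$. These edges have weight $0$ at rates up to the priority of the hub. At higher rates they have weight $\Lambda$, the total number of track edges.

The network is connected. It has $hb$ priorities and $2^{O(m+b+h\log m)}$ vertices.

**Instances.** For a track $z$, let $T(z)$ consist of the hubs joined to stations $1,\dots,m-1$ on $z$, in all windows of all tiers. Each hub requests its own priority. There is one terminal for each choice of $(\ell,W,a,i)$, so $|T(z)|\le b(3m)^h$. Buying track $z$ at the top rate and attaching the hubs at no cost shows that $\mathrm{OPT}\le L$.

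### 3.2 Analysis of the construction

Fix a deterministic table. By the route of a hub, we mean its route at its own priority.

We may assume that no such route visits a hub of lower priority. To see this, replace every route that does by one that steps onto a track and follows it to $s$. An instance $T(z)$ containing an affected hub used to cost at least $\Lambda$, and now costs at most $\Lambda$. The other instances are unchanged.

**Lemma 7.** *For each hub $t=(\ell,W,a,v,\eta,g)$, there is a path $\pi(t)$ in $H$ that starts at $v$ and has at most $m$ edges, and a set $X(t)$ of $m$ segments of $W$ on the route of $t$, such that:*

*(i) each segment in $X(t)$ lies on a track whose tier-$\ell$ tag is $g$ and whose string begins with $\eta$;*

*(ii) all labels of segments in $X(t)$ lie on $\pi(t)$.*

*Proof.* Follow the route until it first reaches a track vertex at an endpoint of $W$. Hubs of higher tiers have no neighbors in the interior of $W$, and hubs of lower priority are not visited. So this part of the route stays in $W$, and only visits hubs of tier $\ell$ with $a'\ge a$. Passing through such a hub preserves the label, the tier-$\ell$ tag and the first $a$ bits of the string. This gives (i) for every segment traversed.

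The route is a simple path ending at $s$, which is not interior to $W$. Hence the part considered consists of hub edges and complete middle segments, followed by one complete lead. Its labels form a walk in $H$ from $v$ to the label of that lead. Erase the loops of this walk.

If at least $m$ edges remain, let $\pi(t)$ consist of the first $m$, and let $X(t)$ contain one traversed segment for each of them. Otherwise, let $\pi(t)$ be the whole remaining path, possibly a single vertex, and let $X(t)$ be the $m$ segments of the lead. Property (ii) holds in both cases. ∎

Fix $\pi(t)$ and $X(t)$ for every hub, and consider the instance $T(z^*)$ for a track $z^*=(\omega^*,y^*,\xi^*)$. Let $t$ be its terminal with index $(\ell,W,a,i)$. We say that $t$ *strays* if $\pi(t)$ does not begin with an edge of $\omega^*$. This includes the case in which $\pi(t)$ has no edges. A segment in $X(t)$ is *charged* to $t$ if $t$ strays and the track of the segment has $y_{a+1}\ne y^*_{a+1}$.

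**Lemma 8.** *No edge lies in segments charged to two different terminals.*

*Proof.* Suppose that an edge on track $z=(\omega,y,\xi)$ is charged to the terminal with index $(\ell,W,a,i)$. By Lemma 7(i), the first bit in which $y$ differs from $y^*$ is bit $a+1$. So the track determines $a$. Also $z\ne z^*$ and $g_\ell(z)=g_\ell(z^*)$, so by (T2) the track determines $\ell$. The position of the edge then determines $W$ and the segment.

It remains to consider straying terminals $t,t'$ with the same $\ell,W,a$ and with $i<i'$. Traverse $\pi(t)$ backwards, follow $\omega^*$ from $\omega^*_i$ to $\omega^*_{i'}$, and then traverse $\pi(t')$. Since both terminals stray, this walk does not backtrack. It has at most $3m$ edges, so by the girth condition it repeats no vertex. Thus $\pi(t)$ and $\pi(t')$ are vertex-disjoint, and Lemma 7(ii) gives $X(t)\cap X(t')=\emptyset$. ∎

**Lemma 9.** *Every randomized table has expected cost at least $\frac{hb(m-1)}{18}\,\mathrm{OPT}$ on some instance $T(z)$.*

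*Proof.* First fix a deterministic table as above, and choose $z^*$ uniformly. Fix an index $(\ell,W,a,i)$, and condition on the hub $t$ that has this index in $T(z^*)$. This amounts to conditioning on $\omega^*_i$, on $y^*_1,\dots,y^*_a$ and on $g_\ell(z^*)$. It determines $\pi(t)$ and $X(t)$.

By (T1) and the regularity of $H$, the two edges of $\omega^*$ at $\omega^*_i$ form a uniformly random pair among the three edges there. So $t$ strays with probability at least $1/3$. The bit $y^*_{a+1}$ is uniform and independent of this event. Hence each segment in $X(t)$ is charged with probability at least $1/6$, and the expected length charged to $t$ is at least
$$\frac{m(3m)^{\ell-1}}6=\frac{(3m)^\ell}{18}.$$

Tier $\ell$ has $L/(3m)^\ell$ windows, each with $b(m-1)$ terminals. By Lemma 8, the expected cost of the table is at least $hb(m-1)L/18$. The same bound holds after averaging over a random table, and hence for some fixed $z^*$. Finally, $\mathrm{OPT}\le L$. ∎

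*Proof (Theorem 2).* Let $m=\lfloor\delta\log n\rfloor$. Choose the constant $0<\delta\le1/2$ small enough that the network has at most $n$ vertices whenever $b\le m$ and $h\le m/\log m$.

For (a), take $b=\min\{k,m\}$ and $h=\min\{\lfloor k/b\rfloor,\lfloor m/\log m\rfloor\}$. Then $\frac12\min\{k,m^2/\log m\}\le hb\le k$, and Lemma 9 gives the bound.

For (b), take $b=m$, and let $h\le m/\log m$ be the largest integer with $m(3m)^h\le n'$. We have $h\ge1$ because $3m^2\le\log^2 n$. By maximality, either $h=\lfloor m/\log m\rfloor$ or $n'<(3m)^{3h}$. In both cases $h=\Omega(\log n'/\log\log n)$. Each instance $T(z)$ has at most $n'$ terminals, and there are $hb\le\log^2 n$ priorities. Lemma 9 again gives the bound. ∎

Theorem 1 has no analogue for the node-weighted problem of [10], even when $k=1$, because of the known obstruction for universal set cover [15]. For a direct example, take the incidence graph of a projective plane of order $q$. Give lines weight $1$ and points weight $0$, and join $s$ to every line. The points of a random line form an instance with $\mathrm{OPT}=1$. In expectation, $q$ of them begin their routes on other lines, and these lines are all distinct. The ratio is therefore $\Omega(\sqrt n)$.

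## 4 Conclusions and future work

We showed that in edge-weighted networks, each terminal can choose its path without any knowledge of the others, at a loss of $O(\log^2 n\log(|T|+1))$ for any number of priorities. We also showed that the optimal randomized ratio grows linearly with $k$ until $k$ reaches $\log^2 n/\log\log n$.

A factor of $\log\log n$ remains between our bounds for large $k$. It arises because the algorithm pays once each time the distance doubles, while consecutive tiers of the lower bound differ in length by a factor $\Theta(\log n)$. We do not know which bound is tight. It is also open how much better a polynomial-time online algorithm can do by looking at the earlier terminals.
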